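\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\it Proof.}\hspace{1mm}}
\def\qed{\hfill{$\Box$}\vskip 5pt}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\R{\mathbb{R}}
\def\x{{\bf x}}
\def\s{{\bf s}}
\def\z{{\bf z}}
\def\eps{\varepsilon}
\def\poly{{\rm poly}}

\begin{document}
\title{\bf\Large Copositive Tensor Detection with Few Positive Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing copositivity is a convex problem for $Z$-tensors and is coNP-hard for general symmetric tensors. In this paper, we determine how the cost grows when positive off-diagonal entries are admitted. Suppose that the tensor has order $m$ and that these entries involve $k$ indices. We first eliminate the other variables, and prove that the resulting nonlinear Schur complement is holomorphic on a product of sectors whose angle depends only on $m$. Then we give an algorithm that computes the minimum of the form on the nonnegative part of the unit sphere to $L$ bits. Its running time is $(mkL)^{O(k)}$ times a fixed polynomial in the input size. Hence, for fixed order and a fixed number of positive off-diagonal entries, copositivity can be tested within tolerance $\eps$ in time polynomial in the input size and $\log(1/\eps)$. Furthermore, the factor $(mkL)^{O(k)}$ can be replaced by $2^k\poly(L)$ for order three, whereas for every order at least four an exponent linear in $k$ is necessary under the Exponential Time Hypothesis. Finally, we show that a single positive off-diagonal entry already makes positive semi-definiteness coNP-hard.

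\medskip
\noindent{\bf Keywords:} Copositive tensor; $Z$-tensor; Schur complement; Holomorphic extension; Polynomial time algorithm; Exponential Time Hypothesis

\noindent{\bf AMS Subject Classification (2020):} 15A69, 90C23, 90C26, 68Q25.
\end{abstract}

\section{Introduction}

A symmetric tensor is copositive when its form is nonnegative on the nonnegative orthant \cite{Qi13}. This property governs the stability of scalar potentials \cite{Kan16} and yields bounds on the coclique number of a hypergraph \cite{CHQ}. Recognizing it is coNP-hard already for matrices \cite{MK87}. General methods therefore cannot be expected to run in polynomial time. This applies to simplicial partition \cite{CHQ17}, to the complete semidefinite algorithm of Nie, Yang and Zhang \cite{NYZ}, and to the recent disjunctive certificates of Ahmadi et al.\ \cite{ADHS}.

A basic tractable class consists of the $Z$-tensors, whose off-diagonal entries are nonpositive. They can be tested by a spectral radius \cite{ZQZ}, by sums of squares \cite{FK11}, or by geometric programming \cite{GM12}. Later work found other sign patterns for which a convex relaxation is exact, such as polynomials with a Newton simplex whose other terms are negative \cite{IdW,MCW,AETW}. Recently, Feliu, Ferrer and Telek \cite{FFT} proved exactness for nonseparable signed supports, in which every regular subdivision of the positive exponents has a cell containing all negative exponents. A $Z$-tensor with one off-diagonal entry made positive lies in general outside all these classes.

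In \cite{CHQ}, Chen, Huang and Qi based a detection algorithm on $Z$-tensors. They delete every positive off-diagonal entry, test what remains, and prove that the tensors passing this test form a convex subcone of the copositive cone. They sought a subcone that is as large as possible and still easy to test, and left open whether their choice can be improved.

This leads to the following question. How many positive entries can be kept before the test becomes hard?

For matrices there is a classical answer. A row with a positive diagonal entry and nonpositive off-diagonal entries can be removed by a Schur complement, which is again a matrix; see \cite{BDDK} for a recent use. For tensors, eliminating variables produces an algebraic function rather than a form. A grid search over the remaining variables takes time exponential in the number of bits of accuracy. Having few nonconvex directions does not in general prevent this: quadratic programming with one negative eigenvalue is NP-hard \cite{PV91}.

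In this paper, we answer the question for every order. Let $\lambda(\A)$ be the minimum of $\A\x^m$ over $\x\ge{\bf 0}$ with $\|\x\|_m=1$, and let $\ell$ be the input size. Suppose that the positive off-diagonal entries of $\A$ involve $k$ indices. The negative entries are unrestricted. We prove the following.
\begin{itemize}
\item[(i)] The number $\lambda(\A)$ can be computed to $L$ bits in time $(mkL)^{O(k)}\poly(\ell)$ (Theorem \ref{main}). To our knowledge, no bound polynomial in $\ell$ and $L$ was known for fourth order tensors with even one positive off-diagonal entry.
\item[(ii)] For $m=3$, time $2^k\poly(\ell,L)$ suffices (Theorem \ref{cubic}).
\item[(iii)] For each $m\ge4$, time $(\ell+L)^{\Omega(k)}$ is necessary under the Exponential Time Hypothesis (Theorem \ref{lower}).
\item[(iv)] Positive semi-definiteness, which agrees with copositivity on even order $Z$-tensors, is coNP-hard with one positive off-diagonal entry (Theorem \ref{psd}).
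\end{itemize}
Result (i) also gives an increasing family of convex subcones that starts at the cone of \cite{CHQ} and ends at the whole copositive cone. Each fixed level can be tested in polynomial time, up to the tolerance.

The main step is to show that the function left after elimination is holomorphic on a domain that depends neither on the dimension nor on the entries. We obtain this by running the Jacobi iteration for $M$-tensor equations \cite{DW16} with complex data. Invariance of a sector under sums and geometric means is familiar from complete Bernstein functions \cite{SSV}, and invariant complex cones appear in Rugh's Perron--Frobenius theory \cite{Rugh}. Deriving an algorithm from a uniform domain of holomorphy is in the spirit of Barvinok's interpolation method \cite{Bar16}.

Section 2 collects definitions and two known tools. The Schur complement is studied in Section 3. In Section 4, we present the algorithms and the new subcones. The lower bound is proved in Section 5, and positive semi-definiteness is treated in Section 6. Section 7 lists some remaining questions.

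As for notation, $[n]=\{1,\ldots,n\}$ and $\R^n_+$ is the nonnegative orthant. Bold letters stand for vectors and calligraphic letters for tensors, with $\I$ the identity tensor. Inequalities and absolute values of vectors are taken componentwise. The symbol $\poly$ denotes a polynomial whose degree is an absolute constant.

\section{Preliminaries}

Let $m\ge3$, and let $\mathbb{S}_{m,n}$ be the space of real symmetric tensors of order $m$ and dimension $n$. For $\A=(a_{i_1\cdots i_m})\in\mathbb{S}_{m,n}$, write
$$
f(\x)=\A\x^m=\sum_{i_1,\ldots,i_m\in[n]}a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad
\|\A\|_1=\sum_{i_1,\ldots,i_m\in[n]}|a_{i_1\cdots i_m}|.
$$
Thus $\|\A\|_1$ is the sum of the absolute values of the coefficients of $f$. An entry is off-diagonal unless all its indices are equal. When counting entries, we identify those that differ by a permutation of the indices. Put
$$
\lambda(\A)=\min\{\A\x^m~|~\x\in\R^n_+,\ \|\x\|_m=1\}.
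$$
This is the least Pareto $H$-eigenvalue of $\A$ \cite{SQ16}. The tensor belongs to the copositive cone $\mathbb{COP}_{m,n}$ if and only if $\lambda(\A)\ge0$. Moreover, $\lambda(\A-t\I)=\lambda(\A)-t$ and $|\lambda(\A)|\le\|\A\|_1$.

An input tensor is rational and is given by the list of its nonzero entries with their indices. Its size $\ell$ is $m+n$ plus the bit length of this list. Running times count bit operations.

\begin{definition}
A set $K\subseteq[n]$ is a core of $\A$ if all indices of every positive off-diagonal entry of $\A$ belong to $K$.
\end{definition}

The $Z$-tensors are those with an empty core. A tensor with $p$ positive off-diagonal entries has a core of size at most $mp$. We take $K=[k]$ and $J=[n]\setminus K$, and write $\x=(\s,\z)\in\R^K\times\R^J$. We may assume $1\le k<n$. Indeed, a core can be enlarged, and adding the term $\|\A\|_1x_{n+1}^m$ in a new variable does not change $\lambda(\A)$. The principal subtensor $\A_J$ on $J$ is a $Z$-tensor.

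The first tool is the well-known substitution $y_i=z_i^m$; see, for example, \cite{BBP}.

\begin{lemma}\label{convex}
Let $g(\z)=c+\sum_id_iz_i^m-\sum_{|\beta|\le m}b_\beta\z^\beta$ with all $b_\beta\ge0$. On the nonnegative orthant, $g$ is a convex function of the variables $y_i=z_i^m$. For rational data, its minimum over a cube $[0,R]^J$, or over $\{\z\ge{\bf0}~|~\|\z\|_m=1\}$, can be computed within $2^{-L}$ in time polynomial in $m$, $L$ and the size of the data.
\end{lemma}
\proof Each function ${\bf y}^{\beta/m}$ is concave, since its exponents are nonnegative with sum at most one. In the new variables the feasible set is a cube or a simplex. By convexity, shrinking it towards its center by a factor $1-\eta$ raises the minimum by at most $2\eta\max|g|$. On the smaller set, the function and its gradient can be evaluated to any precision in time polynomial in the data, the number of bits required and $\log(1/\eta)$. The ellipsoid method \cite{GLS} now applies. \qed

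The second tool is Renegar's decision procedure.

\begin{lemma}\label{ren}{\bf\cite{Ren92}}
Consider $r$ polynomial inequalities of degree at most $D\ge2$ in $k$ real variables, with integer coefficients of bit length at most $B$. Their solvability can be decided in time $(rD)^{O(k)}\poly(B)$.
\end{lemma}

By bisection, a polynomial of degree $D$ can therefore be minimized over a box in $[0,1]^k$ within $2^{-L}$ in time $(kD)^{O(k)}\poly(B,L)$, where $B$ bounds the bit lengths of the rational data.

\section{Several properties of the Schur complement}

In this section, we eliminate the variables outside the core. We assume that
\begin{equation}\label{standing}
\|\A\|_1\le\alpha,\qquad\lambda(\A_J)\ge\delta>0,
\end{equation}
and put $R=\alpha/\delta\ge1$. The second assumption costs little, because $\lambda(\A)\le\lambda(\A_J)$.

\begin{definition}
The Schur complement of $\A$ on $K$ is the function
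$$
\phi(\s)=\inf\{f(\s,\z)~|~\z\in\R^J_+\},\qquad\s\in\R^k_+.
$$
\end{definition}

Clearly $\phi$ is positively homogeneous of degree $m$, and $\A$ is copositive if and only if $\phi\ge0$.

\begin{lemma}\label{basic}
The infimum defining $\phi(\s)$ is attained. Every minimizer $\z$ satisfies
$$
\frac{\partial f}{\partial z_i}(\s,\z)=0\quad(i\in J),\qquad\|\z\|_\infty\le R\|\s\|_\infty.
$$
Furthermore, $|\phi(\s)-\phi(\s')|\le m\alpha R^{m-1}\|\s-\s'\|_\infty$ for all $\s,\s'\in[0,1]^k$.
\end{lemma}
\proof Write $f(\s,\z)=f(\s,{\bf0})+\A_J\z^m-q(\s,\z)$. The form $q$ has nonnegative coefficients, and each of its monomials has degree between $1$ and $m-1$ in $\z$. Since $\A_J\z^m\ge\delta\|\z\|_\infty^m$, the infimum is attained.

Let $\z$ be a minimizer. If $z_i>0$, the $i$-th derivative vanishes. If $z_i=0$, it is nonnegative by minimality. It is then also nonpositive, since $z_i^m$ is the only monomial containing $z_i$ with a positive coefficient. So all these derivatives vanish, and Euler's identity gives
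$$
m\A_J\z^m=\sum_{i\in J}z_i\frac{\partial q}{\partial z_i}(\s,\z)\le m\,q(\s,\z).
$$
If $\|\z\|_\infty>\|\s\|_\infty$, it follows that $\delta\|\z\|_\infty^m\le\alpha\|\s\|_\infty\|\z\|_\infty^{m-1}$. This proves the bound on $\z$.

For $\s\in[0,1]^k$ we may thus restrict $\z$ to $[0,R]^J$. For every such $\z$, the function $f(\cdot,\z)$ has the stated Lipschitz constant, and hence so does $\phi$. \qed

The next theorem is the basis of the algorithm. Let
$$
\Sigma=\Big\{w\in\mathbb{C}\setminus\{0\}~\Big|~|\arg w|<\frac{\pi}{2(m-1)}\Big\}.
$$

\begin{theorem}\label{holo}
Under {\rm(\ref{standing})}, the restriction of $\phi$ to $(0,\infty)^k$ extends to a holomorphic function on $\Sigma^k$, and
$$
|\phi(\s)|\le\alpha R^m\|\s\|_\infty^m,\qquad\forall\,\s\in\Sigma^k.
$$
\end{theorem}
\proof Suppose first that $z_is_1^{m-1}$ has a negative coefficient in $f$ for every $i\in J$. Since $a_{i\cdots i}\ge\delta$ for $i\in J$, we can write
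$$
\frac{\partial f}{\partial z_i}=m\,a_{i\cdots i}\big(z_i^{m-1}-p_i(\s,\z)\big).
$$
Here $p_i$ is a form of degree $m-1$ with nonnegative coefficients, in which $s_1^{m-1}$ occurs. Define
\begin{equation}\label{iter}
\z^{(0)}(\s)={\bf0},\qquad z_i^{(r+1)}(\s)=p_i\big(\s,\z^{(r)}(\s)\big)^{1/(m-1)}\quad(i\in J).
\end{equation}

Let $\s$ be real and positive. The iteration map is monotone, and by Lemma \ref{basic} any minimizer $\z^*$ is a fixed point. Hence the iterates increase and stay below $\z^*$. Their limit is a fixed point with positive components, so it is a critical point of $f(\s,\cdot)$ in the open orthant. By the convexity in Lemma \ref{convex}, it is a minimizer. We have shown that
\begin{equation}\label{reallimit}
\|\z^{(r)}(\s)\|_\infty\le R\|\s\|_\infty,\qquad f\big(\s,\z^{(r)}(\s)\big)\to\phi(\s).
\end{equation}

Now let $\s\in\Sigma^k$. A product of $m-1$ numbers from $\Sigma\cup\{0\}$ is zero or has positive real part, and $s_1^{m-1}$ has positive real part. So if the components of $\z^{(r)}(\s)$ lie in $\Sigma\cup\{0\}$, then $p_i(\s,\z^{(r)}(\s))$ lies in the open right half-plane, and its principal $(m-1)$-th root lies in $\Sigma$. By induction, (\ref{iter}) defines holomorphic functions on $\Sigma^k$.

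The triangle inequality and another induction give $|\z^{(r)}(\s)|\le\z^{(r)}(|\s|)$. Therefore
$$
\big|f\big(\s,\z^{(r)}(\s)\big)\big|\le\alpha R^m\|\s\|_\infty^m,\qquad\forall\,\s\in\Sigma^k.
$$
By Montel's theorem, a subsequence of these functions converges locally uniformly on $\Sigma^k$. The limit is holomorphic, obeys the same bound, and extends $\phi$ by (\ref{reallimit}).

In the general case, apply this to $f-\eta s_1^{m-1}\sum_{i\in J}z_i$ with $\eta>0$. This form satisfies (\ref{standing}) with $\alpha+n\eta$ in place of $\alpha$. By the bound on minimizers in Lemma \ref{basic}, its Schur complement tends to $\phi$ at each real point as $\eta\to0$. A second use of Montel's theorem completes the proof. \qed

\begin{example}\label{gadget}
For $p\ge0$ we have
\begin{equation}\label{onez}
\min_{z\ge0}\,(z^m-mzp)=-(m-1)p^{m/(m-1)}.
\end{equation}
With $p=s_1^{m-1}+s_2^{m-1}$, this Schur complement branches at $s_1=\bar s_2=e^{{\rm i}\pi/(2(m-1))}$. Hence the angle of $\Sigma$ cannot be enlarged.
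\end{example}

\section{Algorithms}

By Theorem \ref{holo}, the function $\phi$ is determined to high accuracy by few of its values. Each value is the minimum of a convex function. We first record the interpolation estimate that we need.

\begin{lemma}\label{interp}
Let $Q=\prod_{j=1}^k[c_j,c_j+r_j]$ with $r_j>0$. Suppose $\psi$ is holomorphic near the polydisc $\{{\bf w}~|~|w_j-c_j|\le3r_j,\ j\in[k]\}$, and $|\psi|\le M$ on it. Let $P$ be the polynomial of degree at most $D\ge1$ in each variable that agrees with $\psi$ on the grid $\prod_j\{c_j+\nu r_j/D~|~\nu=0,\ldots,D\}$. Then $|\psi-P|\le3^k2^{-D}M$ on $Q$. Errors of at most $\eta$ in the grid values change $P$ by at most $(D+1)^{k(D+1)}\eta$ on $Q$.
\end{lemma}
\proof Let $\omega_j$ be the monic polynomial whose roots are the $D+1$ nodes in coordinate $j$. The interpolant of $s_j\mapsto1/(w_j-s_j)$ is $(1-\omega_j(s_j)/\omega_j(w_j))/(w_j-s_j)$. For $\s\in Q$ and $|w_j-c_j|=3r_j$, we have $|w_j-s_j|\ge2r_j$ and $|\omega_j(s_j)/\omega_j(w_j)|\le2^{-D}$. Interpolating under Cauchy's integral gives
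$$
|\psi(\s)-P(\s)|\le M(3/2)^k\big((1+2^{-D})^k-1\big)\le3^k2^{-D}M.
$$
The last statement holds because each univariate Lagrange polynomial is bounded by $D^D$ on its interval. \qed

\subsection{The case of arbitrary order}

In the following algorithm, only the $k$ core variables are partitioned.

\vspace{3mm}
\noindent\begin{tabular}{@{}p{\textwidth}@{}}
\hline
\multicolumn{1}{c}{\bf Algorithm 1}\\
\hline
{\bf Input:} $\A\in\mathbb{S}_{m,n}$ with $\|\A\|_1\le1$ and core $[k]$; a tolerance $\eps=2^{-L}$, $L\ge1$.\\[2pt]
{\bf Step 1.} Compute $\lambda(\A_J)$ within $\eps/2$. If the result is at most $3\eps/2$, return ``$\lambda(\A)\le2\eps$''.\\[2pt]
{\bf Step 2.} Set $R=1/\eps$ and $\rho=3m/(3m+1)$. Take the least positive integers $T$ and $D$ with $mR^{m}\rho^T\le\eps/8$ and $3^{k+1}R^m2^{-D}\le\eps/8$.\\[2pt]
{\bf Step 3.} For each $(j_1,\ldots,j_k)\in[T]^k$ with $\min_ij_i=1$:\\
\qquad let $Q=\prod_i[\rho^{j_i},\rho^{j_i-1}]$;\\
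\qquad compute $\phi$ on the grid of Lemma \ref{interp} within $(D+1)^{-k(D+1)}\eps/8$;\\
\qquad interpolate, and minimize the interpolant over $Q$ within $\eps/8$.\\[2pt]
{\bf Step 4.} If all values found in Step 3 are at least $\eps/2$, return ``$\A$ is copositive''. Otherwise return ``$\lambda(\A)\le2\eps$''.\\
\hline
\end{tabular}
\vspace{3mm}

\begin{proposition}\label{correct}
The statement returned by Algorithm 1 is true. The algorithm solves $(mkL)^{O(k)}$ convex problems of the kind in Lemma \ref{convex}, a number independent of $n$. Its running time is $(mkL)^{O(k)}\poly(\ell)$.
\end{proposition}
\proof If the algorithm stops in Step 1, then $\lambda(\A)\le\lambda(\A_J)\le2\eps$. Otherwise (\ref{standing}) holds with $\alpha=1$ and $\delta=\eps$.

Every box in Step 3 has $r_j=c_j/(3m)$. On the corresponding polydisc,
$$
|\arg w_j|\le\arcsin\frac1m\le\frac{\pi}{2m},\qquad|w_j|\le1+\frac1m.
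$$
By Theorem \ref{holo}, Lemma \ref{interp} applies to $\phi$ with $M=3R^m$. So each value found in Step 3 is within $3\eps/8$ of $\min_Q\phi$. The union of the boxes is
$$
U=\{\s\in[\rho^T,1]^k~|~\|\s\|_\infty\ge\rho\}.
$$

If all values are at least $\eps/2$, then $\phi\ge\eps/8$ on $U$. Every $\s\ge{\bf0}$ with $\|\s\|_\infty=1$ is within $\rho^T$ of $U$ in the maximum norm. By Lemma \ref{basic} and the choice of $T$, we get $\phi(\s)\ge0$. Hence $\A$ is copositive. If some value is less than $\eps/2$, there is $\x=(\s,\z)\ge{\bf0}$ with $\s\in U$ and $f(\x)<\eps$. Since $\|\x\|_m^m\ge\rho^m>1/2$, we obtain $\lambda(\A)\le2\eps$.

Finally, $T=O(m^2L)$ and $D=O(mL+k)$, so there are at most $T^k(D+1)^k=(mkL)^{O(k)}$ grid points. The bit lengths of these points and the required number of bits of precision are $\poly(m,k,L)$. At each of them, $\phi$ is a minimum over $[0,R]^J$, which Lemma \ref{convex} computes in time $\poly(\ell,L)$. Each interpolant has total degree at most $kD$ and is minimized by means of Lemma \ref{ren}. This gives the stated time. \qed

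\begin{theorem}\label{main}
Let $\A\in\mathbb{S}_{m,n}$ be a rational tensor of size $\ell$ with a core of size $k\ge1$. For any $L\ge1$, the number $\lambda(\A)$ can be computed within $2^{-L}\|\A\|_1$ by a deterministic algorithm in time
$$
(mkL)^{O(k)}\,\poly(\ell).
$$
\end{theorem}
\proof We may scale $\A$ so that $\|\A\|_1=1$. For $t\in[-1,1]$, the tensor $(\A-t\I)/(n+1)$ has the same core and norm at most one. Apply Algorithm 1 to it with $L'=L+\lceil\log_2(n+1)\rceil+3$. We learn that $\lambda(\A)\ge t$ or that $\lambda(\A)\le t+2^{-L-2}$. Starting from $[-1,1]$, bisection thus encloses $\lambda(\A)$ in an interval of length $2^{-L}$ after $L+2$ steps. Replacing $L$ by $L'$ does not affect the time bound, because $(\log(n+1))^j\le j!\,(n+1)$ for all $j$. \qed

Doubling $L$ until the sign of $\lambda(\A)$ is visible gives the following.

\begin{corollary}
Fix $m$ and $p$. If $\A\in\mathbb{S}_{m,n}$ has at most $p$ positive off-diagonal entries and $\lambda(\A)\ne0$, then its copositivity can be decided in time polynomial in $\ell$ and $\log(\|\A\|_1/|\lambda(\A)|)$.
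\end{corollary}

\begin{Remark}
{\bf(i)} A tolerance is natural even for $Z$-tensors. For positive integers $b_i$, the cubic form $ct^3+\sum_i(z_i^3-3b_iz_it^2)/(2b_i)$ is copositive if and only if $\sum_i\sqrt{b_i}\le c$. So an exact test would solve the sum of square roots problem.

{\bf(ii)} It is not enough that each positive entry has one index in a small set. For a symmetric matrix $C$, the form $t^{m-2}\z^TC\z$ is copositive exactly when $C$ is, and all its monomials contain $t$.
\end{Remark}

\subsection{The case that $m=3$}

For order three, the core size can be removed from the exponent of $L$. We use an observation of Ahmadi and Zhang \cite{AZ22}: the region where the Hessian of a cubic polynomial is positive semi-definite is convex.

\begin{theorem}\label{cubic}
For $m=3$, the running time in Theorem \ref{main} can be replaced by $2^k\poly(\ell,L)$.
\end{theorem}
\proof It suffices to replace Steps 2--4 of Algorithm 1. So let $\|\A\|_1\le1$ and $\lambda(\A_J)\ge\eps$. Let $\Delta$ be the standard simplex in $\R^k$, and put $\mu=\min_\Delta\phi$ and $\xi=\eps/k^2$. We will compute $\mu$ within $\xi$. If the result is at least $\xi$, then $\A$ is copositive. Otherwise $\mu<2\xi$, and $\lambda(\A)\le2\eps$ because $\|\s\|_3^3\ge k^{-2}$ on $\Delta$.

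Set $R=2/\eps$, $\eta=\xi/(3nR^2)$ and
$$
g(\x)=f(\x)-\eta\Big(\sum_{j\in K}s_j\Big)^2\sum_{i\in J}z_i,\qquad h(\x)=g(\x)+\frac\eta2\|\x\|_2^2.
$$
Lemma \ref{basic} applies to $g$ with $\alpha=2$. Hence $g$ has a minimizer $\x^*=(\s^*,\z^*)$ on $\Delta\times\R^J_+$, which lies in $X=\Delta\times[0,R]^J$. All components of $\z^*$ are positive, since $\partial g/\partial z_i\le-\eta$ when $z_i=0$.

For $\emptyset\ne S\subseteq K$, let $X_S=\{\x\in X~|~s_j=0\mbox{ for }j\notin S\}$, and let $V_S$ be the linear space parallel to its affine hull. Put
$$
C_S=\{\x\in X_S~|~\nabla^2h(\x)\mbox{ is positive semi-definite on }V_S\}.
$$
The Hessian is affine in $\x$, so $C_S$ is convex and $h$ is convex on it.

Suppose that $S$ is the support of $\s^*$. Then $\x^*$ is a local minimizer of $g$ on the affine hull of $X_S$, and so $\nabla^2h(\x^*)\succeq\eta I$ on $V_S$. By the bounds on the coefficients and on $X$, there is an explicit $\kappa=2^{-\poly(\ell,L)}$ such that $Y=\x^*+\kappa(X_S-\x^*)$ lies in $C_S$ and $h\le h(\x^*)+\eta$ on $Y$.

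Run the central-cut ellipsoid method \cite{GLS} in the affine hull of $X_S$. At a center outside $C_S$, cut with a violated facet inequality or a violated inequality ${\bf v}^T\nabla^2h(\x){\bf v}\ge0$, ${\bf v}\in V_S$. At a center in $C_S$, record the center and cut with the gradient of $h$ along $V_S$. If this gradient vanishes, the center minimizes $h$ on $C_S$ and we stop. Otherwise, after polynomially many steps the ellipsoid has smaller volume than $Y$. A point of $Y$ has then been cut off, necessarily by a gradient cut. In both cases, some recorded center ${\bf c}$ satisfies $h({\bf c})\le h(\x^*)+\eta$. Since $g(\x^*)\le\mu$,
$$
f({\bf c})\le h({\bf c})+\eta nR\le\mu+3\eta nR^2=\mu+\xi.
$$

We run this procedure for every $S$, with the same bound on the number of steps. All recorded centers lie in $X$, so the least value of $f$ among them belongs to $[\mu,\mu+\xi]$. \qed

\subsection{Subcones that keep positive entries}

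We now return to the question of Chen, Huang and Qi. For any $\A\in\mathbb{S}_{m,n}$ and $K\subseteq[n]$, let $N_K(\A)$ consist of the positive off-diagonal entries of $\A$ that have an index outside $K$, with zeros elsewhere. Define
$$
\mathbb{H}(K)=\{\A\in\mathbb{S}_{m,n}~|~\A-N_K(\A)\in\mathbb{COP}_{m,n}\}.
$$
An even order $Z$-tensor satisfies $f(\x)\ge f(|\x|)$, so it is copositive exactly when it is positive semi-definite. Hence $\mathbb{H}(\emptyset)$ is the cone used in \cite{CHQ}, for both parities of $m$.

\begin{corollary}
Each $\mathbb{H}(K)$ is a closed convex cone containing the nonnegative tensors, and
$$
\mathbb{H}(\emptyset)\subseteq\mathbb{H}(K)\subseteq\mathbb{H}(K')\subseteq\mathbb{H}([n])=\mathbb{COP}_{m,n}\qquad\mbox{for }K\subseteq K'.
$$
For $|K|=k\ge1$ and every rational $\A$, the number $\max\{t~|~\A-t\I\in\mathbb{H}(K)\}$ can be computed within $2^{-L}\|\A\|_1$ in time $(mkL)^{O(k)}\poly(\ell)$.
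\end{corollary}
\proof Passing to $\A-N_K(\A)$ replaces each entry $a$ by $a$ or by $\min\{a,0\}$, according to its position. So for $\x\ge{\bf0}$, the number $(\A-N_K(\A))\x^m$ is continuous, concave and positively homogeneous in $\A$, and nondecreasing in $K$. This gives the first statements. The maximum equals $\lambda(\A-N_K(\A))$, and this tensor has core $K$. \qed

\section{A lower bound for tensors of order at least four}

In this section, we show that the exponent in Theorem \ref{main} has the right order. We fix $m\ge4$, and constants may depend on $m$. The main point is that a single positive entry allows the Schur complement to imitate an arbitrary trigonometric polynomial. The construction uses the exponential accuracy of the trapezoidal rule, for which see \cite{TW14}.

For a real trigonometric polynomial $\tau(u)=\sum_{|\nu|\le D}\tau_\nu e^{{\rm i}\nu u}$, $D\ge1$, define on $\R^2_+$ the continuous function
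$$
\Phi_\tau(t,s)=t^{m-2}s^2\,\tau\big(\log(s/t)\big),\qquad\Phi_\tau(t,s)=0\mbox{ if }ts=0.
$$

\begin{lemma}\label{universal}
Suppose that all $|\tau_\nu|\le1$. Given $L$, and the coefficients $\tau_\nu$ to $O(D+L)$ bits, one can construct in time $\poly(D,L)$ a rational form
\begin{equation}\label{Fform}
F(t,s,\z)=c_0t^{m-2}s^2+c_1t^m+c_2s^m+\sum_jw_j\big(z_j^m-mz_j(t^{m-1}+a_js^{m-1})\big)
\end{equation}
with $w_j,a_j>0$, such that
$$
\Big|\min_{\z\ge{\bf0}}F(t,s,\z)-\Phi_\tau(t,s)\Big|\le2^{-L}\max\{t,s\}^m,\qquad\forall\,t,s\ge0.
$$
\end{lemma}
\proof Put $\theta=m/(m-1)$ and
$$
g(v)=(1+v)^\theta-1-v^\theta,\qquad G(u)=e^{-2u}g\big(e^{(m-1)u}\big).
$$
We have $0\le g(v)\le Cv$ on $[0,1]$ and $g(v)=v^\theta g(1/v)$. Hence $G(u)\le Ce^{(m-3)u}$ for $u\le0$, and $G(u)\le Ce^{-u}$ for $u\ge0$. Because $m\ge4$,
\begin{equation}\label{decay}
0\le G(u)\le Ce^{-|u|}.
\end{equation}

To find the Fourier transform of $G$, consider
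$$
\int_0^1\frac{(1+v)^\theta-1}{v^{\zeta+1}}\,dv+\int_1^\infty\frac{(1+v)^\theta-v^\theta}{v^{\zeta+1}}\,dv-\frac1\zeta+\frac1{\zeta-\theta}.
$$
As a function of two complex variables $(\zeta,\theta)$, this is meromorphic for ${\rm Re}\,\theta-1<{\rm Re}\,\zeta<1$. On the part of this region where ${\rm Re}\,\theta<{\rm Re}\,\zeta<0$, it is the beta integral $\int_0^\infty(1+v)^\theta v^{-\zeta-1}dv$. On the part where $0<{\rm Re}\,\zeta<{\rm Re}\,\theta$, it is $\int_0^\infty g(v)v^{-\zeta-1}dv$. By analytic continuation and the substitution $v=e^{(m-1)u}$,
$$
\widehat G(\omega):=\int_\R G(u)e^{-{\rm i}\omega u}du=\frac{\Gamma(-\zeta)\Gamma(\zeta-\theta)}{(m-1)\Gamma(-\theta)},\qquad\zeta=\frac{2+{\rm i}\omega}{m-1}.
$$
The gamma function has no zeros. So Stirling's formula gives constants $c,C>0$ with
\begin{equation}\label{stirling}
e^{-C(1+|\omega|)}\le|\widehat G(\omega)|\le Ce^{-c|\omega|},\qquad\forall\,\omega\in\R.
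\end{equation}

By the lower bound, we can choose $\Lambda=2^{O(D)}$ with $\Lambda\ge1+\sum_\nu|\tau_\nu/\widehat G(\nu)|$. Then
$$
\sigma(v)=\Lambda-\sum_{|\nu|\le D}\frac{\tau_\nu}{\widehat G(\nu)}\,e^{{\rm i}\nu v}
$$
is real, and $1\le\sigma\le2\Lambda$. For $0<h\le1$, Poisson summation gives
$$
h\sum_{j\in\mathbb{Z}}e^{{\rm i}\nu jh}G(u-jh)=\sum_{r\in\mathbb{Z}}\widehat G(\nu+2\pi r/h)\,e^{{\rm i}(\nu+2\pi r/h)u}.
$$
We sum these identities with the coefficients of $\sigma$. The terms with $r=0$ give $\Lambda\widehat G(0)-\tau(u)$. By (\ref{stirling}), the terms with $r\ne0$ contribute $O(\Lambda e^{cD-2\pi c/h})$. By (\ref{decay}), the terms with $|jh|>B$ contribute $O(\Lambda e^{|u|-B})$. Hence there are integers $1/h$ and $B$, both $O(D+L)$, such that
\begin{equation}\label{quad}
\Big|\Lambda\widehat G(0)-h\sum_{|jh|\le B}\sigma(jh)G(u-jh)-\tau(u)\Big|\le2^{-L-1}e^{|u|},\qquad\forall\,u\in\R.
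\end{equation}

Let $t,s>0$ and $u=\log(s/t)$, and multiply (\ref{quad}) by $t^{m-2}s^2$. The right side becomes at most $2^{-L-1}\max\{t,s\}^m$. With $a_j=e^{-(m-1)jh}$, we have
$$
t^{m-2}s^2G(u-jh)=e^{2jh}\Big((t^{m-1}+a_js^{m-1})^\theta-t^m-a_j^\theta s^m\Big).
$$
Take
$$
w_j=\frac{h\sigma(jh)e^{2jh}}{m-1},\quad c_0=\Lambda\widehat G(0),\quad c_1=(m-1)\sum_jw_j,\quad c_2=(m-1)\sum_jw_ja_j^\theta.
$$
By (\ref{onez}), the form (\ref{Fform}) satisfies the required estimate with $2^{-L-1}$ in place of $2^{-L}$. The estimate extends to $ts=0$ by continuity.

There are $O((D+L)^2)$ indices $j$, and all $w_j$ and $a_j$ lie between $2^{-O(D+L)}$ and $2^{O(D+L)}$. Rounding all parameters to $O(D+L)$ bits therefore preserves their positivity and adds an error of at most $2^{-L-1}\max\{t,s\}^m$. The values of the exponential and gamma functions that occur can be computed to this precision in polynomial time. \qed

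\begin{Remark}
The form {\rm(\ref{Fform})} has only one positive off-diagonal entry. For $\tau(u)=\cos Du$ and large $L$, its Schur complement alternates in sign at the points $(t,s)=(1,e^{\pi j/D})$, $0\le j\le2D$. So the subset of the orthant where $F<0$ has at least $D$ connected components. In particular, the problems solved by Theorem \ref{main} cannot in general be made convex by a change of variables.
\end{Remark}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. We use the following standard consequence of the sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT. Under ETH, there is $c_*>0$ such that Subset Sum with $r$ integers of $O(r)$ bits cannot be solved in time $O(2^{c_*r})$. The first step of the proof below passes to the $d$-SUM problem; compare \cite{PW10}.

\begin{theorem}\label{lower}
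Let $m\ge4$ and assume ETH. There is $c>0$ such that the following holds for every sufficiently large fixed $k$. No algorithm computes $\lambda(\A)$ within $2^{-L}\|\A\|_1$ in time $O((\ell+L)^{ck})$ for all tensors of order $m$ that have a core of size at most $k$ and at most $6k$ positive off-diagonal entries.
\end{theorem}
\proof Let $d=\lfloor k/2\rfloor$. Divide the $r$ integers of a Subset Sum instance into $d$ nearly equal groups. Let $X_i$ be the set of subset sums of group $i$, and subtract the target from the elements of $X_1$. Then $|X_i|\le D:=2^{\lceil r/d\rceil}$, and all elements have absolute value at most some integer $W=2^{O(r)}$. The instance is solvable if and only if $b_1+\cdots+b_d=0$ for some $b_i\in X_i$. Put
$$
\kappa=\frac1{2^{m+3}d^2W},\qquad\gamma=\frac14\Big(\frac{\kappa}{20d}\Big)^{2D},\qquad
\tau^{(i)}(u)=\prod_{b\in X_i}\sin^2\frac{u-\log(1+\kappa b)}2.
$$
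Each $\tau^{(i)}$ has degree at most $D$ and takes values in $[0,1]$, so its coefficients have modulus at most one.

We use $2d$ core variables $t,s_1,\ldots,s_d,v_1,\ldots,v_{d-1}$, and set $v_0=v_d=t$. Define
\begin{equation}\label{Psi}
\Psi=\sum_{i=1}^d\Phi_{\tau^{(i)}}(t,s_i)+t^{m-2}\sum_{i=1}^d(v_i-v_{i-1}-s_i+t)^2+\gamma E,
\end{equation}
where
$$
E=\sum_y(y-t)(y^{m-1}-t^{m-1})-\frac{t^m}8
$$
and $y$ runs over the core variables other than $t$. Let $M$ denote the largest core variable.

\medskip\noindent{\bf(I)} Suppose that $b_1+\cdots+b_d=0$ with $b_i\in X_i$. Take $t=1$, $s_i=1+\kappa b_i$ and $v_i=1+\kappa(b_1+\cdots+b_i)$. The first two sums in (\ref{Psi}) vanish. Each $y$ satisfies $|y-1|\le2^{-m-3}/d$, and contributes at most $m2^m(y-1)^2$ to $E$. Hence at this point
\begin{equation}\label{yes}
\Psi\le-\gamma/16,\qquad M\le2.
\end{equation}

\noindent{\bf(II)} Suppose that there is no solution. We claim that on the whole orthant
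\begin{equation}\label{no}
\Psi\ge2^{-m-3}\gamma M^m.
\end{equation}
The first two sums in (\ref{Psi}) are nonnegative, and each summand of $E$ is at least $(y-t)^2\max\{y,t\}^{m-2}$. If $M\ge2t$, this gives $E\ge M^m/8$. If $M<2t$ and some $|y-t|\ge t/2$, it gives $E\ge t^m/8$. In both cases (\ref{no}) holds.

In the remaining case, scale so that $t=1$. Then all core variables lie in $(1/2,3/2)$. Since $E\ge-1/8$, it is enough to show that one of the first two sums is at least $\gamma$.

Assume that some $s_i$ has distance at least $\kappa/(4d)$ from all points $1+\kappa b$, $b\in X_i$. Then
$$
\frac{\kappa}{6d}\le|\log s_i-\log(1+\kappa b)|<\pi,\qquad\forall\,b\in X_i.
$$
Every sine in $\tau^{(i)}(\log s_i)$ has modulus at least $\kappa/(20d)$, and so $\Phi_{\tau^{(i)}}(1,s_i)\ge\gamma$.

Otherwise, each $s_i$ is within $\kappa/(4d)$ of some $1+\kappa b_i$. As $\sum_ib_i$ is a nonzero integer, $|\sum_i(s_i-1)|\ge3\kappa/4$. The $d$ linear forms in (\ref{Psi}) add up to $-\sum_i(s_i-1)$. So one of their squares is at least $(3\kappa/(4d))^2\ge\gamma$. This proves (\ref{no}).

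\medskip
Now choose the least integer $L_0$ with $d\,2^{-L_0}\le2^{-m-5}\gamma$. In (\ref{Psi}), replace each $\Phi_{\tau^{(i)}}$ by the form of Lemma \ref{universal} with precision $L_0$, using new variables $\z$ for each $i$. We obtain a rational tensor $\A$ of order $m$ with a core of size $2d\le k$. The form $E$ has no positive off-diagonal coefficient, and each square has at most ten monomials. So $\A$ has at most $11d\le6k$ positive off-diagonal entries. Its Schur complement satisfies $|\phi-\Psi|\le2^{-m-5}\gamma M^m$.

In case (II), $\A$ is copositive by (\ref{no}). In case (I), its form takes a value at most $-\gamma/32$ by (\ref{yes}), at a point with $z_j^{m-1}=t^{m-1}+a_js_i^{m-1}$. For $r\ge d$ we have $L_0=O(Dr)$. Thus the coordinates of this point, $\|\A\|_1$ and $1/\gamma$ are all at most $2^{\poly(D,r)}$, and $\lambda(\A)\le-2^{-\poly(D,r)}\|\A\|_1$.

Consequently, computing $\lambda(\A)$ with some $L=\poly(D,r)$ decides the instance. The construction time and $\ell+L$ are at most $(Dr)^C$, where $C$ does not depend on $k$. Since $k\le3d$, an algorithm as in the statement would solve Subset Sum in time $(2^{Cr/d}+2^{3Ccr})\,r^{O(k)}$. This contradicts ETH when $c<c_*/(3C)$ and $d>C/c_*$. \qed

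In particular, under ETH, Theorem \ref{cubic} extends to no order $m\ge4$, even if $2^k$ is replaced by an arbitrary function of $k$.

\section{Checking positive semi-definiteness with one positive entry}

For even order, the cone of \cite{CHQ} is defined through positive semi-definiteness rather than copositivity. The choice makes no difference for $Z$-tensors. It becomes decisive as soon as one positive entry is kept.

\begin{theorem}\label{psd}
Deciding positive semi-definiteness is coNP-hard for fourth order symmetric tensors with exactly one positive off-diagonal entry. This remains true under the promise that $\min_{\|\x\|_4=1}\A\x^4$ is either nonnegative or at most $-\|\A\|_1/\poly(n)$.
\end{theorem}
\proof Take a graph on $[r]$ with $e\ge1$ edges, and let $c\in[e]$. Deciding whether it has a cut with at least $c$ edges is NP-complete \cite{GJS}. Let $q(\z)$ be the sum of $z_iz_j$ over the edges, put $b=2c-e-1$, and define
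$$
h=2e(t^4+t^3s)-ts\,q(\z)+bt^4,\qquad f=h+6e(48e)^2\sum_{y\in\{s,z_1,\ldots,z_r\}}(y^2-t^2)^2.
$$
The only positive off-diagonal coefficient of $f$ is that of $t^3s$. Since $|b|\le e$, the absolute values of the coefficients of $h$ add up to at most $6e$.

On sign vectors, $f=h$. If $s=t$, then $h\ge2e$. If $s=-t$, then $h=2(c-c')-1$, where $c'$ is the size of the cut defined by $\z$. So a cut with at least $c$ edges gives a sign vector with $f\le-1$. The promised gap follows, because the coefficients of $f$ are polynomially bounded.

If there is no such cut, then $h\ge1$ on all sign vectors. Let $\|\x\|_\infty=1$. If all $|x_i|\ge1-1/(24e)$, then $h(\x)\ge0$, since $h$ has Lipschitz constant $24e$ on the cube in the maximum norm. Otherwise the squares of two coordinates differ by at least $1/(24e)$. Then some $|y^2-t^2|$ is at least $1/(48e)$, and $f(\x)\ge h(\x)+6e\ge0$. Hence $f$ is positive semi-definite. \qed

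These tensors have a core of size two. By Theorem \ref{main}, their minimum over the nonnegative part of the same sphere can be computed to exponential accuracy in polynomial time.

\section{Conclusions}

We have shown that copositivity remains tractable when a bounded number of indices is released from the sign conditions of a $Z$-tensor. Convexity is lost with the first positive entry, but the Schur complement stays holomorphic on a fixed domain, and this is enough for a polynomial time algorithm. A core of size $k$ costs at most a factor $2^k$ for order three. From order four on, it costs an exponent of order $k$, which is optimal under ETH.

Two questions are left open.

{\bf 1}. Is a bounded number of positive off-diagonal entries still tractable when the order is part of the input? A single entry may then involve all indices.

{\bf 2}. For fixed $m$ and $k$, can copositivity be decided exactly, including the case $\lambda(\A)=0$, by polynomially many exact tests of $Z$-tensors?

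\end{document}
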